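# Heads versus Biases: The Cost of Linear Personalization in Federated Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated diffusion model can be personalized by feeding a client embedding into a shared network as a bias, or by giving each client a linear output layer on shared features. The second option turns fine-tuning into least squares. We ask how many features it needs when clients mix the same $K$ Gaussians with individual weights. This is the heterogeneity model behind SPIRE, and in it a bias of dimension $K$ is exact. For bounded, well-conditioned means, the best possible representation needs $K^{\Theta(\log(1/\varepsilon))}$ features to reach score error $\varepsilon$, for all small $\varepsilon\ge e^{-\sqrt K}$. The lower bound holds for arbitrary measurable features and for clients holding a few random classes. It also covers linearized fine-tuning and signed combinations of pre-trained scores. The matching upper bound comes from a geometrically convergent expansion of the softmax in products of hinge functions. For arbitrary means, $K^{O(\log^2(K/\varepsilon))}$ features suffice. The piecewise polynomials previously used for such scores have a seventh power of the logarithm in the exponent.

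## 1 Introduction

Personalized federated learning (FL) divides a model into a large shared part and a small private part. In supervised FL, the usual private part is a linear head on a shared feature extractor [1, 2]. For diffusion models, Ozkara, Zhou and Diggavi [3] proposed a different division, called SPIRE, in which a private embedding enters the shared network as a bias. They motivate it with a two-component Gaussian mixture model (GMM), whose score is a single layer with the client's mixing weight in its bias. That computation shows that a bias suffices, but it does not rule out a head. A head would be attractive, since the denoising loss is a convex quadratic in it. This leads to our question: if the server may build any features it likes, how many must it build before a linear head can replace the embedding?

**Main idea.** The score of a mixture is a ratio whose numerator and denominator are both linear in the client's weights. A head cannot divide. The denominator couples every group of classes held by a client, and different groups require different features. A group of $r$ classes contributes at least $e^{-O(r)}$ to the score, so about $K^{\log(1/\varepsilon)}$ groups matter at accuracy $\varepsilon$. The harder step is to show that this count is also sufficient when the means are arbitrarily correlated. We do this by re-expanding the softmax around a point that moves with the input. Our contributions are the following.

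- **A lower bound for all features.** Let the means be bounded and well conditioned, and let each client hold $r$ random classes. Any representation with fewer than about $\frac12\binom{K-1}{r-1}$ features has average squared error at least $e^{-O(r)}$, independently of $K$ and the dimension (Theorem 1).
- **A matching construction.** For any bounded means, $K^{O(\log(1/\varepsilon))}$ features serve all clients at once (Theorem 2).
- **Unbounded means.** With no assumption on the means or weights, $K^{O(\log^2(K/\varepsilon))}$ features suffice (Theorem 3). For orthogonal means of any common length at least one, the hardest noise level needs $K^{\Theta(\log K)}$ features at $\varepsilon=1/K$ (Corollary 1).

**Personalized FL.** Analyses of shared representations [2, 4] assume that a small representation exists and bound the cost of learning it. We determine how small it can be for a generative task. Cheng et al. [5] and Wu and Huang [6] give statistical guarantees for conditional diffusion models with shared components. In [6], as in [3], embeddings carry private mixing weights. These guarantees do not address the size of a linear head.

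**Diffusion models for GMMs.** The softmax form of the score is standard [7]. Chen, Kontonis and Shah [8] and Gatmiry, Kelner and Lee [9] approximate it by piecewise polynomials. The closest result to ours is [9]. For identity covariances it uses degree $O(\log^7(1/\varepsilon))$, where $\varepsilon$ is at most the smallest weight, the inverse dimension and the inverse radius of the means. On the span of the means, this amounts to $K^{O(\log^7(1/\varepsilon))}$ features. Those papers also learn from samples without knowing the means. We improve the feature count and make no claim about running time. Baliga [10] obtains sharp sample complexities for nonparametric classes of scores, also using polynomial regression. We know of no earlier lower bound for GMM scores that allows features tailored to known means.

**Linear approximation.** Bounding the dimension of a subspace by exhibiting many orthogonal targets is classical [11, 12], and it is the last step of Theorem 1. Products of paired hinges appear in Friedman's adaptive splines [13]. Lemma 3 uses the projection inequality behind the truncated higher-order SVD [14]. Its reduction to small pieces of the input is in the spirit of random restrictions [15]. Lemma 4 uses the Hoeffding decomposition [16].

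## 2 Problem setup: Linear heads for personalized diffusion

We first recall the heterogeneity model, with $K\ge2$ components, and then define the size of a head.

### 2.1 Model and background

The means $\mu=(\mu_1,\dots,\mu_K)$, with $\mu_k\in\mathbb R^d$, are shared. A client is a probability vector $w$ on $[K]$, and its data have density
$$q^w(x)=\sum_{k}w_k\,\gamma(x-\mu_k),$$
where $\gamma$ is the standard Gaussian density. We write $s^w=\nabla\log q^w$. Throughout, $\|\cdot\|_p$ is the norm of $L^p(\gamma)$, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes absolute constants. Differentiating $q^w$ gives the following formula.

**Lemma 1.** *We have $s^w(x)=\sum_k\pi_k(x)\mu_k-x$, where*
$$\pi_k(x)=\frac{w_k\gamma(x-\mu_k)}{q^w(x)}\ \propto\ \exp\Big(\mu_k^\top x-\tfrac12\|\mu_k\|^2+\log w_k\Big).$$

**Diffusion models.** The forward process is $X_t=e^{-t}X_0+\sqrt{1-e^{-2t}}\,Z$ with $Z\sim\gamma$. The law $q_t^w$ of $X_t$ is the same mixture with means $e^{-t}\mu_k$. Hence the single bias vector $(\log w_k)_k$ represents the client's score $s_t^w$ exactly at all times. The DDPM loss of a network $\hat s$ exceeds its minimum by
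$$\int_\tau^T\mathbb E_{q_t^w}\|\hat s_t-s_t^w\|^2\,dt. \tag{1}$$
As in [3], we work at one noise level, and we absorb $e^{-t}$ into the means. Corollary 2 returns to (1).

### 2.2 Head size

A *representation of size $N$* is a pair of measurable maps $f_0:\mathbb R^d\to\mathbb R^d$ and $\phi:\mathbb R^d\to\mathbb R^N$. They may depend on the means in any way, but not on the client. The client chooses a matrix $A$, and its error is
$$\operatorname{err}(w)=\inf_{A\in\mathbb R^{d\times N}}\ \mathbb E_{X\sim q^w}\|s^w(X)-f_0(X)-A\phi(X)\|^2 .$$
The *head size* $N(\mu,\varepsilon)$ is the least $N$ for which some representation has $\operatorname{err}(w)\le\varepsilon^2$ for every $w$.

**Example 1.** The map $\phi$ is the last hidden layer of a frozen network of any depth, $f_0$ is a skip connection, and $A$ is a private output layer.

**Example 2.** The client uses $f_0+\sum_{i=1}^N\theta_if_i$, with shared vector fields $f_i$ and private scalars $\theta_i$. This includes linearized fine-tuning of $N$ parameters anywhere in a network. It also includes signed combinations of $N$ pre-trained scores, as in guidance. Our lower bounds hold for this form with the same $N$.

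## 3 Hinge features: One representation for all mixing weights

Fix *slopes* $a_1,\dots,a_K\in\mathbb R^d$. A *softmax layer* with these slopes is a map
$$F(x)=\sum_k\pi_k(x)v_k,\qquad \pi_k(x)=\frac{c_ke^{a_k^\top x}}{\sum_jc_je^{a_j^\top x}}, \tag{2}$$
where $c\in[0,\infty)^K\setminus\{0\}$ and the vectors $v_k\in\mathbb R^d$ satisfy $\|v_k\|\le V$. We seek features that depend only on the slopes. For a space $\mathcal V$ of scalar functions, $\mathcal V^d$ denotes the vector fields with coordinates in $\mathcal V$. These are exactly the outputs of linear heads on a basis of $\mathcal V$. The three lemmas of this section are proved in Appendix A.

### 3.1 Small slopes

For any $x$ and $z$, the numbers $\pi_j(z)e^{a_j^\top(x-z)}$ are proportional to $\pi_j(x)$. Therefore
$$\sum_j\pi_j(z)e^{a_j^\top(x-z)}(F(x)-v_j)=0.$$
Subtracting this from $\sum_j\pi_j(z)(F(x)-v_j)=F(x)-F(z)$ gives
$$F(x)=F(z)+\sum_j\pi_j(z)\big(1-e^{a_j^\top(x-z)}\big)\big(F(x)-v_j\big). \tag{3}$$
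We can substitute (3) into its own right side, using a new point $z$ in each term. To decide where $z$ should move, we split $1-e^u$ into two hinges,
$$H_\sigma(u)=(1-e^u)\,\mathbf 1\{\sigma u>0\},\qquad\sigma=\pm1 .$$
On the support of $H_\sigma(a_j^\top(x-z))$, the direction $\sigma a_j$ has positive inner product with $x-z$. We move $z$ in that direction.

Let $R>0$ satisfy $\|a_k\|\le R$ for all $k$. A *word* $\alpha$ is a finite sequence of pairs $(j,\sigma)\in[K]\times\{\pm1\}$, and $|\alpha|$ is its length.

> **Algorithm 1: Shared features of depth $n$**
>
> 1. Set $z_\emptyset=0$ and $\phi_\emptyset=1$.
> 2. For each word $\alpha$ with $|\alpha|<n$ and each extension $\alpha'=(\alpha,(j,\sigma))$, set
> $$\phi_{\alpha'}(x)=\phi_\alpha(x)\,H_\sigma\big(a_j^\top(x-z_\alpha)\big),\qquad z_{\alpha'}=z_\alpha+2\sigma a_j/R .$$
> 3. Output the features $\phi_\alpha$ with $|\alpha|<n$.

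> **Algorithm 2: Head for a client with layer $F$**
>
> 1. Set $p_\emptyset=1$ and $v_\emptyset=0$.
> 2. For each extension $\alpha'=(\alpha,(j,\sigma))$, set $p_{\alpha'}=p_\alpha\,\pi_j(z_\alpha)$ and $v_{\alpha'}=v_j$.
> 3. Output $g_n=\sum_{|\alpha|<n}p_\alpha\big(F(z_\alpha)-v_\alpha\big)\phi_\alpha$.

Algorithm 1 uses neither $c$ nor $v$. Its features span a space $\mathcal V_n$ of dimension at most $\sum_{i<n}(2K)^i\le2(2K)^{n-1}$.

**Lemma 2.** *If $R\le1/2$ and $n\ge1$, then $\mathcal V_n\subset L^4(\gamma)$, and every layer (2) satisfies*
$$\|F-g_n\|_4\le2V(7R)^n.$$

### 3.2 Large slopes

Write the Gaussian input as $M^{-1/2}(x_1+\dots+x_M)$ with independent Gaussian blocks $x_i$. As a function of one block, $F$ is a softmax layer with slopes $a_k/\sqrt M$. The other blocks change only $c$, and the features do not depend on $c$. We can therefore use the same features in every block. The next lemma does this, and includes a weight $h$ that will account for the client's own density.

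**Lemma 3.** *Let $\|a_k\|^2\le B$, and let $M\ge400B$ and $n$ be positive integers. There is a space $\mathcal W$ of dimension at most $(2K)^{nM}$, depending only on the slopes, $M$ and $n$, with the following property. Suppose a measurable $h\ge0$ and a positive $\omega\in L^2(\gamma)$ satisfy*
$$h\big(M^{-1/2}(x_1+\dots+x_M)\big)\le\prod_{i=1}^M\omega(x_i)\quad\text{for all }x_1,\dots,x_M. \tag{4}$$
*Then for every layer (2) there is $g\in\mathcal W^d$ with*
$$\int\|F-g\|^2\,h\,\gamma\,dx\le4MV^2\,\|\omega\|_2^M\,e^{-2n}.$$

For orthogonal slopes, the norm of the slopes can be kept out of the exponent.

**Lemma 4.** *Let the slopes be mutually orthogonal with norms at most $\rho$, where $\rho\ge1$, and let $0<\eta<1$. There is a space $\mathcal W$ of dimension at most $(K\rho/\eta)^{C\log(K/\eta)}$ such that every layer (2) is within $V\eta$ of $\mathcal W^d$ in $L^2(\gamma)$.*

## 4 Theoretical analysis: How many features a head needs

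### 4.1 Overview

We call the means *$(B,\lambda)$-conditioned* if $\|\mu_k\|^2\le B$ for all $k$ and their Gram matrix $G=(\mu_j^\top\mu_k)_{j,k}$ satisfies $G\succeq\lambda I$, with $\lambda>0$. Orthonormal means have $B=\lambda=1$. A lower bound needs some such condition, since identical means make all clients identical. The upper bounds do not use $\lambda$.

For $S\subseteq[K]$, let $w^S$ be uniform on $S$. Drawing a small $S$ at random models the usual experimental protocol, in which each client receives a few classes [2, 3].

### 4.2 Theoretical results

We begin with the lower bound, then prove the two upper bounds, and finally combine them.

**Theorem 1.** *Let the means be $(B,\lambda)$-conditioned, let $2\le r\le K$, and let $S$ be a uniformly random $r$-subset of $[K]$. Every representation of size $N$ satisfies*
$$\mathbb E_S\operatorname{err}(w^S)\ \ge\ \Bigg(1-\frac{N+1}{\binom{K-1}{r-1}}\Bigg)\Big(\frac{\lambda e^{-4B}}9\Big)^r .$$
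*The same bound holds for the networks of Example 2.*

*Proof of Theorem 1.* Each client measures error under its own law, so we first reduce to a common law. The law of client $w^S$ is the average of $\mathcal N(\mu_k,I)$ over $k\in S$. Choosing $S$ and then a uniform $k\in S$ is the same as choosing a uniform $k$ and setting $S=J\cup\{k\}$, with $J$ uniform in
$$\mathcal J=\{J\subseteq[K]\setminus\{k\}:|J|=r-1\}.$$
It therefore suffices to fix $k$, take $X=\mu_k+Z$ with $Z\sim\gamma$, and prove the bound on average over $J$.

*Reduction to a scalar target.* Let $\mu_j^*=\sum_i(G^{-1})_{ji}\mu_i$. Then $\mu_j^{*\top}\mu_i=\delta_{ij}$, and the Gram matrix of the $\mu_j^*$ is $G^{-1}\preceq\lambda^{-1}I$. Write $\pi^S$ for the posterior of client $w^S$. Lemma 1 gives $\mu_k^{*\top}(s^{w^S}(x)+x)=\pi_k^S(x)$. Since $\|\mu_k^*\|^2\le1/\lambda$, any network $\hat s$ satisfies
$$\mathbb E\|s^{w^S}(X)-\hat s(X)\|^2\ge\lambda\,\mathbb E\big(\pi^S_k(X)-g(X)\big)^2,\qquad g(x)=\mu_k^{*\top}(\hat s(x)+x). \tag{5}$$
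For either form of network, $g$ lies in a space of dimension at most $N+1$ that does not depend on $J$. Let $U$ be the subspace of its members with $\mathbb Eg(X)^2<\infty$. If $g\notin U$, the error is infinite, so we may assume $g\in U$.

*Test functions.* Put $\partial_J=\prod_{j\in J}(\mu_j^{*\top}\nabla)$ and $\psi_J=(-1)^{r-1}(\partial_J\gamma)/\gamma$. Integration by parts gives
$$\mathbb E[\psi_J(Z)f(Z)]=\mathbb E[\partial_Jf(Z)]$$
for smooth $f$ whose derivatives grow at most polynomially. The function $\psi_{J'}$ is a polynomial with leading part $\prod_{j\in J'}\mu_j^{*\top}z$. Hence $\mathbb E[\psi_J\psi_{J'}]$ is the permanent of the submatrix $(G^{-1})_{J,J'}$.

This permanent equals $\langle\xi_J,(G^{-1})^{\otimes(r-1)}\xi_{J'}\rangle$, where $\xi_J$ is the sum of $e_{j_1}\otimes\dots\otimes e_{j_{r-1}}$ over all orderings of $J$, divided by $\sqrt{(r-1)!}$. The $\xi_J$ are orthonormal, so the Gram matrix of the $\psi_J$ is at most $\lambda^{-(r-1)}I$. Consequently the linear map
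$$Qf=\big(\mathbb E[\psi_J(Z)f(X)]\big)_{J\in\mathcal J}\in\mathbb R^{\mathcal J}$$
satisfies
$$\mathbb Ef(X)^2\ge\lambda^{r-1}\|Qf\|^2 . \tag{6}$$

*Clients have orthogonal images.* For $i\ne j$ we have $(\mu_j^{*\top}\nabla)\pi^S_i=-\pi_i^S\pi_j^S$. By induction, for every $J'\in\mathcal J$,
$$\partial_{J'}\pi_k^S=(-1)^{r-1}(r-1)!\ \pi_k^S\prod_{j\in J'}\pi_j^S .$$
Since $\pi_j^S=0$ for $j\notin S$, this vanishes unless $J'=J$. Writing $e_J$ for the standard basis vectors of $\mathbb R^{\mathcal J}$, we obtain
$$Q\pi_k^S=(-1)^{r-1}\kappa_Je_J,\qquad \kappa_J=(r-1)!\ \mathbb E\prod_{j\in S}\pi_j^S(X).$$

To bound $\kappa_J$, write $\pi_j^S(X)=e^{L_j}/\sum_{i\in S}e^{L_i}$, where
$$L_j=(\mu_j-\mu_k)^\top Z-\tfrac12\|\mu_j-\mu_k\|^2.$$
We have $\mathbb Ee^{L_j}=1$ and $\mathbb EL_j\ge-2B$. Jensen's inequality gives $\mathbb E\log\pi_j^S(X)\ge-2B-\log r$. A second application gives
$$\kappa_J\ge(r-1)!\,r^{-r}e^{-2Br}\ge\sqrt{2\pi/r}\;e^{-r}e^{-2Br}\ge(e^{-2B}/3)^r .$$
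Here we used Stirling's bound and $(3/e)^{2r}\ge1+r/5$.

*Counting dimensions.* By (5) and (6), the error of client $J\cup\{k\}$ is at least
$$\lambda^r\kappa_J^2\operatorname{dist}(e_J,QU)^2\ge(\lambda e^{-4B}/9)^r\operatorname{dist}(e_J,QU)^2 .$$
Finally,
$$\sum_{J\in\mathcal J}\operatorname{dist}(e_J,QU)^2=|\mathcal J|-\dim QU\ge\binom{K-1}{r-1}-(N+1).$$
Averaging over $J$ completes the proof. ∎

**Remark 1.** In the form of Example 2, storing one score for every possible client gives zero error with $N=\binom Kr$. Theorem 1 says that, below a fixed error level, sharing can save at most a factor of about $2K/r$ over this table. It also separates pre-training clients from new ones. Any $m$ participating clients are fitted exactly with $N=m$. Unless $m$ is comparable to $\binom{K-1}{r-1}$, new clients then face an error floor, however much data they have. The shared-representation baseline of [3] shows a similar pattern: it is competitive in pre-training and worse on new clients. That baseline personalizes a nonlinear block, so the theorem does not apply to it directly.

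**Theorem 2.** *Let $\|\mu_k\|^2\le B$ for all $k$, with $B\ge1$. For $0<\varepsilon<1$,*
$$N(\mu,\varepsilon)\le K^{CB\,(B^2+\log(1/\varepsilon))}.$$

*Proof of Theorem 2.* Take $f_0(x)=-x$. By Lemma 1, $F=s^w-f_0$ is a layer (2) with $a_k=v_k=\mu_k$ and $V^2=B$. Let $M=\lceil400B\rceil$ and $h=q^w/\gamma$. Define
$$y_k(x)=\exp\Big(\frac{\mu_k^\top x}{\sqrt M}-\frac{\|\mu_k\|^2}{2M}\Big),\qquad \omega=\Big(\sum_kw_ky_k^M\Big)^{1/M}.$$
Hölder's inequality gives
$$h\big(M^{-1/2}(x_1+\dots+x_M)\big)=\sum_kw_k\prod_iy_k(x_i)\le\prod_i\omega(x_i),$$
which is (4). Since $M\ge2$,
$$\|\omega\|_2^M\le\|\omega\|_M^M=\sum_kw_ke^{(M-1)\|\mu_k\|^2/2}\le e^{MB/2}.$$
The space $\mathcal W$ of Lemma 3 does not depend on $w$, although $h$ and $\omega$ do. With a basis of $\mathcal W$ as features, every client has
$$\operatorname{err}(w)\le4MB\,e^{MB/2-2n}.$$
This is at most $\varepsilon^2$ for $n=\lceil\log(1/\varepsilon)+MB/4+\frac12\log(4MB)\rceil$. The number of features is at most $(2K)^{nM}\le K^{2nM}$. ∎

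**Remark 2.** Polynomials of degree $O(\log(1/\varepsilon))$ would give the same count, but they do not reach accuracy $\varepsilon$. The reason is the classical link between Hermite coefficients and complex singularities [17].

Take $d=1$, means $\pm1$ and equal weights. Then $s^w(x)+x=\tanh x$ and $q^w(x)\ge\frac12\gamma(x-1)$. By Cauchy's estimate for the generating function, on the circle of radius $\sqrt n$, the $n$th normalized Hermite polynomial has modulus at most $2n^{1/4}e^{|z|\sqrt n}$. Suppose the Hermite coefficients of $\tanh(1+z)$ were eventually at most $e^{-2\sqrt n}$ in modulus. Its series would then be holomorphic in $|z|<2$, contradicting the pole at $-1+i\pi/2$. So the required degree is $\Omega(\log^2(1/\varepsilon))$ along a sequence $\varepsilon\to0$.

We next remove the bound on the means. As in [8, 9], the first step is to localize to nearby components.

**Theorem 3.** *Let $0<\varepsilon<1$.*

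1. *For arbitrary means, $N(\mu,\varepsilon)\le K^{C\log^2(K/\varepsilon)}$.*
2. *For mutually orthogonal means of arbitrary lengths, $N(\mu,\varepsilon)\le(K/\varepsilon)^{C\log(K/\varepsilon)}$.*

*Proof of Theorem 3.* Let $\Omega_1,\dots,\Omega_K$ be the Voronoi cells of the means, with ties broken by index. Put
$$\Delta_{jk}=\|\mu_j-\mu_k\|,\qquad\rho^2=16\log(96K/\varepsilon^2),\qquad I_k=\{j:\Delta_{jk}\le\rho\}.$$
Fix a client $w$, and let $D(x)=s^w(x)+x=\sum_j\pi_j(x)\mu_j$. Let $F_k$ be the layer (2) indexed by $j\in I_k$, with
$$a_j=v_j=\mu_j-\mu_k,\qquad c_j=w_je^{-\Delta_{jk}^2/2}.$$
If all these $c_j$ vanish, set $F_k=0$. Define $D_k(x)=\mu_k+F_k(x-\mu_k)$. When $w$ gives $I_k$ positive mass, $D_k$ is the posterior mean restricted to $I_k$. In either case,
$$D(x)-D_k(x)=\sum_{j\notin I_k}\pi_j(x)\big(\mu_j-D_k(x)\big).$$

*Discarding distant components.* For $j\notin I_k$ we have $\|\mu_j-D_k(x)\|\le\Delta_{jk}+\rho\le2\Delta_{jk}$. Also, $\mu_j+Z\in\Omega_k$ implies $Z^\top(\mu_k-\mu_j)\ge\Delta_{jk}^2/2$. Hence
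$$\int_{\Omega_k}\pi_j\,q^w\,dx=w_j\,\mathbb P(\mu_j+Z\in\Omega_k)\le w_je^{-\Delta_{jk}^2/8}.$$
Jensen's inequality and the bound $ue^{-u/16}\le6$ now give
$$\sum_k\int_{\Omega_k}\|D-D_k\|^2q^w\,dx\le4\sum_k\sum_{j\notin I_k}w_j\Delta_{jk}^2e^{-\Delta_{jk}^2/8}\le24Ke^{-\rho^2/16}=\frac{\varepsilon^2}4 . \tag{7}$$

*Assembling the cells.* Suppose we have spaces $\mathcal W_k$, independent of $w$, and $g_k\in\mathcal W_k^d$ with
$$\|F_k-g_k\|_2^2\le\varepsilon^2/(4K). \tag{8}$$
On $\Omega_k$ we have $q^w(x)\le\gamma(x-\mu_k)$. Therefore
$$\sum_k\int_{\Omega_k}\|D_k(x)-\mu_k-g_k(x-\mu_k)\|^2q^w(x)\,dx\le\frac{\varepsilon^2}4 . \tag{9}$$
Take $f_0(x)=-x+\sum_k\mu_k\mathbf 1_{\Omega_k}(x)$. As features, take $\mathbf 1_{\Omega_k}(x)\psi(x-\mu_k)$ for each $k$ and each $\psi$ in a basis of $\mathcal W_k$. By (7), (9) and the triangle inequality, $\operatorname{err}(w)\le\varepsilon^2$. Thus $N(\mu,\varepsilon)\le\sum_k\dim\mathcal W_k$, and it remains to achieve (8).

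*Part 1.* Apply Lemma 3 with $h=\omega=1$, $B=V^2=\rho^2$, and
$$M=\lceil400\rho^2\rceil,\qquad n=\big\lceil\tfrac12\log(16KM\rho^2/\varepsilon^2)\big\rceil .$$
This gives (8) with $\dim\mathcal W_k\le(2K)^{nM}$. Both $M$ and $n$ are $O(\log(K/\varepsilon))$.

*Part 2.* If $I_k=\{k\}$, then $F_k=0$ and no features are needed. Otherwise, orthogonality gives $\|\mu_j\|\le\rho$ for all $j\in I_k$, including $j=k$. Adding $\mu_k$ to every slope leaves $F_k$ unchanged, so we may take its slopes to be the orthogonal vectors $\mu_j$. Lemma 4 with $V=\rho$ and $\eta=\varepsilon/(2\rho\sqrt K)$ gives (8) with the stated dimension. ∎

The upper and lower bounds meet in two regimes.

**Corollary 1.**

1. *Let the means be $(B,\lambda)$-conditioned. Put $L=\log(9e^{4B}/\lambda)$ and $\ell=\log(1/\varepsilon)$. If $2L\le\ell\le\sqrt K$, then*
$$K^{\ell/(6L)}\le N(\mu,\varepsilon)\le K^{C(1+B)^3\ell}.$$
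2. *Let the means be orthogonal with a common length of at least $1$. Then, as $K\to\infty$,*
$$\sup_{t\ge0}N(e^{-t}\mu,1/K)=K^{\Theta(\log K)},$$
*with constants that do not depend on the length.*

*Proof of Corollary 1.* The upper bound in part 1 is Theorem 2, applied with $\max(B,1)$. For the lower bound, $\lambda\le B$ implies $L\ge\log(36e)>4$. Hence $r=\lfloor\ell/L\rfloor$ lies in $[2,\sqrt K/4]$, and $e^{-Lr}\ge\varepsilon>2\varepsilon^2$. Theorem 1 forces
$$N(\mu,\varepsilon)+1>\frac12\binom{K-1}{r-1}\ge\frac12\Big(\frac Kr\Big)^{r-1}\ge2K^{(r-1)/2}.$$
The claim follows from $r-1\ge(r+1)/3\ge\ell/(3L)$.

In part 2, the upper bound is part 2 of Theorem 3. For the lower bound, apply part 1 at the time when the means are orthonormal. ∎

**Remark 3.** At high noise, the bounds identify the exact power of $K$. Let the means be $(B,\lambda)$-conditioned with $B\le1/4$, and suppose
$$2(2K)^{n-1}\le N\le\tfrac12\tbinom{K-1}{n}-1.$$
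Apply Lemma 2 with $R=V=\sqrt B$, and Theorem 1 with $r=n+1$. They show that the best worst-client error of a representation of size $N$ lies between
$$\tfrac12(\lambda/25)^{n+1}\qquad\text{and}\qquad(49B)^{n+1}.$$
Thus, when $\lambda$ is comparable to $B$, each additional factor of $K$ in the head size reduces the squared error by one power of $B$.

The lower bound in Theorem 1 is weak when the means are long. However, the forward process shrinks the means through the scale at which it is strong. For the full loss, only the ratio $\lambda/B$ matters.

**Corollary 2.** *Let the means be $(B,\lambda)$-conditioned, and let $[\tau,T]$ contain every real $t$ with $1/8\le Be^{-2t}\le1/2$. Let the clients use a representation of size $N\le\frac12\binom{K-1}{r-1}-1$, where both the representation and the heads may depend on time. Then the excess DDPM loss (1), averaged over the clients $w^S$ with $|S|=r$, is at least*
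$$\frac13\Big(\frac{\lambda}{134B}\Big)^r .$$

*Proof of Corollary 2.* The stated times form an interval of length $\log2$. At such a time, put $y=Be^{-2t}$. The means are then $(y,\lambda y/B)$-conditioned, and $ye^{-4y}/9\ge1/(18e^2)\ge1/134$. By Theorem 1, the averaged integrand of (1) is at least $\frac12(\lambda/(134B))^r$. Integrate over the interval and use $\frac12\log2>\frac13$. ∎

## 5 Conclusion

We determined the cost of replacing a client embedding by a linear head in the shared-means model. A bias with $K$ entries is exact at every noise level. For bounded, well-conditioned means, a linear head needs $K^{\Theta(\log(1/\varepsilon))}$ features, even when the server knows the means and chooses the features optimally. In this model, the private parameters must therefore enter nonlinearly if personalization is to be both small and accurate.

Our results concern approximation. They give no guarantee for training the features. The lower bounds concern score error and the DDPM loss, and do not bound the error in the law of a sampler's output. For general unbounded means at $\varepsilon=1/K$, the worst-case head size lies between $K^{\Omega(\log K)}$ and $K^{O(\log^2K)}$, and we have not closed this gap. Mixtures with unequal covariances are a further natural case.

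## Appendix A: Proofs of the lemmas in Section 3

### A.1 Proof of Lemma 2

*The remainder.* We claim that for all $n\ge0$,
$$F(x)-g_n(x)=\sum_{|\alpha|=n}p_\alpha\,\phi_\alpha(x)\big(F(x)-v_\alpha\big). \tag{10}$$
For $n=0$, both sides equal $F(x)$. For the inductive step, apply (3) at $z=z_\alpha$ and use $H_{+1}(u)+H_{-1}(u)=1-e^u$. This gives
$$F(x)-v_\alpha=\big(F(z_\alpha)-v_\alpha\big)+\sum_{j,\sigma}\pi_j(z_\alpha)\,H_\sigma\big(a_j^\top(x-z_\alpha)\big)\big(F(x)-v_j\big).$$
Multiply by $p_\alpha\phi_\alpha(x)$ and sum over $|\alpha|=n$. The first terms add up to $g_{n+1}-g_n$. The remaining terms form the right side of (10) for $n+1$.

*One hinge.* For $\beta\ge1$ and $u>0$, convexity gives $e^u-1\le(e^{\beta u}-1)/\beta$. For $u<0$ we have $1-e^u\le|u|\le e^{\beta|u|}/\beta$. Taking $\beta=1/(2R)\ge1$, we obtain
$$|H_\sigma(u)|\le2R\,e^{\sigma u/(2R)}\qquad\text{for all }u\in\mathbb R. \tag{11}$$

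*Products of hinges.* Define
$$m_z(x)=\exp\Big(\frac{z^\top x}4-\frac{\|z\|^2}8\Big).$$
The Gaussian moment generating function shows that $\|m_z\|_4=1$ for every $z$. Put $\zeta=2\sigma a_j/R$, so that $\|\zeta\|\le2$. By (11),
$$\begin{aligned}
\big|H_\sigma(a_j^\top(x-z))\big|\,m_z(x)&\le2R\,e^{\zeta^\top(x-z)/4}\,m_z(x)\\
&=2R\,e^{\|\zeta\|^2/8}\,m_{z+\zeta}(x)\\
&\le2\sqrt e\,R\ m_{z+\zeta}(x).
\end{aligned}$$
The step $z\mapsto z+\zeta$ is the one taken by Algorithm 1. By induction,
$$|\phi_\alpha|\le(2\sqrt e\,R)^{|\alpha|}\,m_{z_\alpha},\qquad\text{and hence}\qquad\|\phi_\alpha\|_4\le(2\sqrt e\,R)^{|\alpha|}.$$

*Summing.* The $p_\alpha$ are nonnegative. They satisfy $\sum_{|\alpha|=n}p_\alpha=2^n$, because each step has two signs and $\sum_j\pi_j=1$. Also $\|F(x)-v_\alpha\|\le2V$. Minkowski's inequality applied to (10) gives
$$\|F-g_n\|_4\le2V(4\sqrt e\,R)^n\le2V(7R)^n.\qquad∎$$

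### A.2 Proof of Lemma 3

*The space.* Let $\mathcal V_n$ be the space built by Algorithm 1 for the slopes $a_k/\sqrt M$, with $R=1/20$. Its dimension is at most $(2K)^n$. Let $X_1,\dots,X_M$ be independent standard Gaussian vectors, and let $X=M^{-1/2}\sum_iX_i$, which is again standard Gaussian. Define $\mathcal W$ as the span of the functions
$$x\mapsto\mathbb E\big[\phi_{\alpha_1}(X_1)\cdots\phi_{\alpha_M}(X_M)\ \big|\ X=x\big],\qquad|\alpha_1|,\dots,|\alpha_M|<n .$$
Then $\dim\mathcal W\le(2K)^{nM}$, and $\mathcal W$ does not depend on $c$, $v$, $h$ or $\omega$.

*One block.* Let $\nu$ be the measure with density $\omega\gamma$. Its total mass is at most $\|\omega\|_2$. By Cauchy–Schwarz,
$$\int\|f\|^2\,d\nu\le\|\omega\|_2\,\|f\|_4^2 . \tag{12}$$
In particular, $\mathcal V_n\subset L^2(\nu)$. On $L^2(\nu^{\otimes M};\mathbb R^d)$, let $\Pi_i$ be the orthogonal projection onto $\mathcal V_n^d$ in the $i$th variable.

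Put $\tilde F(x_1,\dots,x_M)=F(M^{-1/2}\sum_ix_i)$. With the other variables fixed, $x_i\mapsto\tilde F$ is a layer (2) with slopes $a_k/\sqrt M$, the same vectors $v_k$, and weights
$$c_k\exp\Big(M^{-1/2}a_k^\top\sum_{i'\ne i}x_{i'}\Big).$$
Since $7/20<e^{-1}$, Lemma 2 places this layer within $2Ve^{-n}$ of $\mathcal V_n^d$ in $L^4(\gamma)$. Apply (12) and integrate over the other $M-1$ variables to get
$$\|\tilde F-\Pi_i\tilde F\|^2_{L^2(\nu^{\otimes M})}\le4V^2\|\omega\|_2^M\,e^{-2n}.$$

*All blocks.* The $\Pi_i$ are commuting orthogonal projections, so
$$I-\Pi_1\cdots\Pi_M\preceq\sum_i(I-\Pi_i).$$
The function $\tilde g=\Pi_1\cdots\Pi_M\tilde F$ has coordinates in $\mathcal V_n^{\otimes M}$, and therefore satisfies
$$\|\tilde F-\tilde g\|^2_{L^2(\nu^{\otimes M})}\le4MV^2\|\omega\|_2^M\,e^{-2n}.$$
Let $g(x)=\mathbb E[\tilde g(X_1,\dots,X_M)\mid X=x]$, which lies in $\mathcal W^d$. Conditional Jensen's inequality and (4) give
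$$\begin{aligned}
\mathbb E\big[h(X)\|F(X)-g(X)\|^2\big]&\le\mathbb E\big[h(X)\,\|(\tilde F-\tilde g)(X_1,\dots,X_M)\|^2\big]\\
&\le\|\tilde F-\tilde g\|^2_{L^2(\nu^{\otimes M})}.\qquad∎
\end{aligned}$$

### A.3 Proof of Lemma 4

Under $\gamma$, the variables $u_j=a_j^\top x$ are independent centered Gaussians with variances at most $\rho^2$. We regard each $\pi_i$ as a function of $u=(u_1,\dots,u_K)$. Set
$$\delta=\frac{\eta}{4K^{3/2}},\qquad\Lambda=\frac{\rho^2}\delta,\qquad n=\lceil2\log_2(2K/\eta)\rceil .$$

*Rounding.* Let $\hat u_j$ be the point of $\delta\mathbb Z\cap[-\Lambda,\Lambda]$ nearest to $u_j$. This grid has at most $3\rho^2/\delta^2$ points. We have
$$|u_j-\hat u_j|\le\delta+(|u_j|-\Lambda)_+\le\delta+\frac{u_j^2}{4\Lambda},$$
so $\|u_j-\hat u_j\|_2\le2\delta$. The gradient of $\pi_i$ with respect to $u$ is $\pi_i(e_i-\pi)$, which has norm at most $1$. Hence
$$\|\pi_i(u)-\pi_i(\hat u)\|_2\le2\sqrt K\,\delta .$$
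Let $\mathcal W$ be the span of all functions of at most $n$ of the $\hat u_j$. It is spanned by products of $n$ indicators of the form $\mathbf 1\{\hat u_j=y\}$, with repetitions allowed. Therefore
$$\dim\mathcal W\le(3K\rho^2/\delta^2)^n\le(K\rho/\eta)^{C\log(K/\eta)} .$$

*Truncation.* Let $E_1,\dots,E_K$ be independent standard exponential variables, independent of $u$. The usual formula for the first of several exponential clocks gives
$$\pi_i(\hat u)=\mathbb E_E\prod_{j\ne i}\chi_j,\qquad\chi_j=\mathbf 1\{c_je^{\hat u_j}E_i<c_ie^{\hat u_i}E_j\}.$$
Condition on $E$ and $\hat u_i$. The $\chi_j$ are then independent Bernoulli variables, with means that we denote by $b_j$. Expand
$$\prod_{j\ne i}\chi_j=\sum_{J\subseteq[K]\setminus\{i\}}f_J,\qquad f_J=\prod_{j\in J}(\chi_j-b_j)\prod_{j\notin J\cup\{i\}}b_j .$$
The $f_J$ are conditionally orthogonal, and
$$\sum_J2^{|J|}\,\mathbb E[f_J^2\mid E,\hat u_i]=\prod_{j\ne i}\big(b_j^2+2b_j(1-b_j)\big)\le1 .$$
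Dropping the terms with $|J|\ge n$ therefore costs at most $2^{-n}$ in mean square. By Jensen's inequality, this remains true after averaging over $E$. Each retained term $\mathbb E_Ef_J$ depends on $\hat u_i$ and at most $n-1$ other coordinates of $\hat u$, so it lies in $\mathcal W$.

Thus each $\pi_i$ is within $2\sqrt K\delta+2^{-n/2}\le\eta/K$ of $\mathcal W$ in $L^2(\gamma)$. Multiplying by $v_i$ and summing over $i$ proves the lemma. ∎
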